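# A Rate–Distortion Law for In-context Task Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained model can recover a clean task from imperfect demonstrations, but a long prompt may teach it the demonstrator's errors. The resulting U-shaped risk has been bounded from above for linear tasks with a Gaussian mixture prior. We prove a law for every prior over bounded, possibly nonlinear tasks. The retrieval risk of the Bayes-optimal predictor is at most a constant times the sum of two terms. The first decreases with the prompt length and is controlled by the pretraining loss curve. The second is a transform of Shannon's distortion–rate function of the demonstrator's errors: only errors that can be described cheaply enough are absorbed. Conversely, every prior has a small perturbation whose risk attains both terms at all prompt lengths at once, up to constants and a remainder of order $\log k/k$. The law yields critical prompt lengths, sharp in the leading constant when the errors are small relative to the pretraining noise. We also treat task-dependent inputs, and show that pooling independent unbiased demonstrators removes the rising term.

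## 1 INTRODUCTION

In-context learning (ICL) has two modes (Pan et al., 2023). In *task retrieval*, demonstrations point the model to a task it already knows. In *task learning*, the model fits the rule that the demonstrations follow. The modes conflict when the demonstrations come from a labeler who interprets the intended task imperfectly.

The paper *A Theoretical Analysis of In-context Task Retrieval and Learning* (Anonymous, 2023) makes this conflict precise, and Lin & Lee (2024) develop the same model. A Bayes-optimal predictor is prompted with one task and scored against a nearby clean task. For linear tasks and a Gaussian mixture prior, these works obtain an upper bound that falls and then rises with the number $k$ of demonstrations.

That analysis rests on a closed-form posterior. It does not say what governs the turning point under a general pretraining distribution, or which errors a model can be trusted to ignore. We answer both questions.

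Let $b$ be the labeler's error, a random function drawn once per prompt. Let $D(R)$ be the least mean squared error with which $b$ can be described using $R$ nats. In units where the pretraining noise has variance one, our law reads informally

$$
\text{retrieval risk}(k)\ \lesssim\ \text{excess pretraining loss}(ck)\ +\ \sup_{R\ge0}\Big\{\mathbb E\|b\|^2-D(R)-\frac{2R}{k}\Big\}.
$$

The first term does not involve the labeler, and the second does not involve the prior. The second term is zero up to a critical length $k^*$ and then increases to the labeler's full error. Labelers with the same mean squared error can have arbitrarily different critical lengths.

Our contributions are the following.

- We prove the upper bound for every prior, clean task and prompt length, with constants independent of dimension (Theorem 5).
- We show that every prior has a small perturbation that attains both terms at all lengths simultaneously (Theorem 6). This determines the worst retrieval risk compatible with a given pretraining loss (Corollary 7).
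- We locate the length at which retrieval can first fail, for both random and fixed errors (Corollary 8).
- We extend the upper bound to task-dependent inputs and errors of any bounded size. Pooling unbiased labelers then removes the rising term for every prior (Theorem 9 and Corollary 10).

All proofs are in the appendices.

## 2 RELATED WORK

**Two Modes of ICL** Min et al. (2022) observe that ICL tolerates wrong labels, and Pan et al. (2023) separate the two modes experimentally. We take the definition of retrieval risk, and the view of noisy tasks as labelers' interpretations, from Anonymous (2023) and Lin & Lee (2024).

**Bayesian Guarantees for General Priors** Following Xie et al. (2022), Jeon et al. (2024) and Wakayama & Suzuki (2025) bound ICL risk through Bayesian inference. Azizian & Hasan (2025) relate identification of the prompt's task to the tails of the prior. Liu et al. (2026) bound the cost of task shift by a Wasserstein distance. In our problem the target differs from the task that generates the prompt, and the aim is a risk far below the size of that difference.

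**Weak-to-Strong Generalization** Retrieval from biased demonstrations is an in-context form of weak-to-strong generalization. Burns et al. (2023) conjecture that it matters how easily the student can imitate the teacher's errors. Lang et al. (2024) formalize a related idea through expansion properties of the student's class. We measure imitability by a distortion–rate function and prove a converse.

**Localized and Information-Theoretic Bounds** Replacing a prior by its tilt toward the truth is due to Catoni (2007); see also Zhang (2006). Our local spread is the local entropic complexity of Mourtada et al. (2023), who use it to bound tempered aggregation rules on independent observations. Our Lemma 1 builds on a Jensen bound of Haussler & Opper (1997). The variational form of rate–distortion is classical (Berger, 1971), as are its critical temperatures (Rose, 1994). Bounding overfitting by mutual information goes back to Russo & Zou (2016). To our knowledge, the separation of retrieval risk into a prior term and a distortion–rate term, and its converse, are new.

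## 3 DATA GENERATIVE MODELS AND THE OPTIMAL PREDICTOR

All spaces are standard Borel, all random functions are jointly measurable, and logarithms are natural.

### 3.1 GENERATIVE MODEL FOR PRETRAINING

**Assumption 1** (Pretraining Data).
*(a) A task $f$ is drawn from an arbitrary prior $\Pi$ on functions with values in an interval $J$ of length $L$.*
*(b) Inputs $x_i$ are i.i.d. from a distribution $P$, and $y_i=f(x_i)+z_i$ with independent $z_i\sim\mathcal N(0,1)$.*

We call a prompt generated as in (b) *ordinary*. Unit noise variance is a choice of scale. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. Section 6 lets $P$ depend on the task.

### 3.2 THE BAYES-OPTIMAL PREDICTOR AND ITS LOSS CURVE

The minimizer of the squared next-label loss is the posterior mean:

$$
\hat f_k(x)=\int g(x)\,\Pi_k(dg),\qquad 
\Pi_k(dg)\propto \exp\Big(-\tfrac12\sum_{i=1}^k(y_i-g(x_i))^2\Big)\Pi(dg).
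$$

Its *loss curve* is $\mathcal B(m)=\mathbb E\|\hat f_m-f\|^2$, where $f\sim\Pi$ and the prompt is ordinary. Thus $1+\mathcal B(m)$ is the optimal pretraining loss on label $m+1$.

### 3.3 GENERATIVE MODEL FOR DEMONSTRATIONS

**Assumption 2** (Demonstrations at Test Time). *Fix a clean task $f$ with values in $J$.*
*(a) The labeler draws a random function $b$ with $|b|\le\beta$, once for the whole prompt.*
*(b) Inputs are i.i.d. from $P$, independently of $b$, and $y_i=f(x_i)+b(x_i)+\zeta_i$. The $\zeta_i$ are i.i.d., independent of the rest, and satisfy $\mathbb Ee^{\lambda\zeta_i}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$.*
*(c) $\gamma:=1-\beta^2-\tau^2>0$.*

Part (c) says that each demonstration is cleaner than the pretraining data. Its error is nevertheless shared across the prompt and does not average out. A fixed, noiseless in-context task, as in Anonymous (2023), corresponds to deterministic $b$ and $\tau=0$.

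The *retrieval risk* is $\mathcal R_f(k)=\mathbb E\|\hat f_k-f\|^2$ under Assumption 2. We write $\mathcal R(k)$ for its average over $f\sim\Pi$, with $b$ independent of $f$.

## 4 ANALYSIS OF THE POSTERIOR

A general prior has no mixture components to track. We instead use one quantity attached to the prior (Sec. 4.1) and one attached to the labeler (Sec. 4.2), and then separate their effects (Sec. 4.3).

### 4.1 LOCAL SPREAD

For $a\ge0$, define the localized prior and its *local spread* by

$$
\rho_a(dg)\propto e^{-a\|g-f\|^2/2}\,\Pi(dg),\qquad 
\mathcal C_f(a)=\int\|g-f\|^2\rho_a(dg).
$$

The local spread is nonincreasing in $a$. It is controlled by the model's behavior on ordinary prompts.

**Lemma 1.** *Let $m\ge0$ be an integer and $a>m$. For an ordinary prompt from $f$,*
$$
\mathcal C_f(a)\le\frac{a}{a-m}\,\mathbb E\int\|g-f\|^2\,\Pi_m(dg).
$$
*Consequently, $\mathbb E_{f\sim\Pi}\,\mathcal C_f(a)\le\frac{2a}{a-m}\mathcal B(m)$.*

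### 4.2 ABSORBABLE BIAS

Regard $b$ as a bounded random element of a separable Hilbert space $H$, here $L^2(P)$. A *code* is a probability measure $\nu$ on $H$, and its *budget* is $\nu(H\setminus\{0\})$. For $t>0$ put

$$
Z_\nu(t,b)=\int e^{t\langle b,u\rangle-t\|u\|^2/2}\,\nu(du)
=\int e^{\frac t2(\|b\|^2-\|b-u\|^2)}\,\nu(du).
$$

This measures how much better the code explains $b$ than the zero function does. For $p\ge0$, the *absorbable bias* is

$$
\mathcal A(t,p)=\frac2t\,\sup\big\{\mathbb E\log Z_\nu(t,b):\ \nu\text{ has budget at most }p\big\}.
$$

The constraint is vacuous when $p\ge1$.

**Lemma 2.**

*(a) $0\le\mathcal A\le\mathbb E\|b\|^2$. The function $\mathcal A$ is nondecreasing in both arguments and concave in $p$. For $K\ge1$,*
$$
\mathcal A(t,Kp)\le K\mathcal A(t,p),\qquad \mathcal A(t,Kp)\le\mathcal A(t,p)+\tfrac2t\log K .
$$

*(b) Let $D(R)=\inf\{\mathbb E\|b-U\|^2: I(b;U)\le R\}$. Then*
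$$
\mathcal A(t,1)=\sup_{R\ge0}\big\{\mathbb E\|b\|^2-D(R)-2R/t\big\}.
$$
*For every $p>0$, $\mathcal A(t,p)\to\mathbb E\|b\|^2$ as $t\to\infty$.*

*(c) Define the critical length*
$$
k^*=\sup\big\{t>0:\ \mathbb Ee^{\langle b,u\rangle}\le e^{\|u\|^2/(2t)}\text{ for all }u\in H\big\},
$$
*with $\sup\emptyset=0$. For $p>0$, $\mathcal A(t,p)=0$ if and only if $t\le k^*$.*

*(d) If $b$ is deterministic, then $\mathcal A(t,p)=\frac2t\log\big(1+\min\{p,1\}(e^{t\|b\|^2/2}-1)\big)$.*

**Example 3** (Regional Errors). Split the input space into $N$ regions of probabilities $q_j$. Let $b=\pm\beta$ on each region, with independent uniform signs, and put $\lambda_j=\beta^2q_j$. Then

$$
\frac12\sum_j\lambda_j\Big(1-\frac1{t\lambda_j}\Big)_+^2\ \le\ \mathcal A(t,1)\ \le\ \sum_j\lambda_j\Big(1-\frac1{t\lambda_j}\Big)_+ .
$$

A region's error becomes absorbable once the prompt holds about $1/\beta^2$ examples from it. For equal regions $k^*=N/\beta^2$, although the labeler's mean squared error is $\beta^2$ for every $N$.

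### 4.3 SEPARATING THE PRIOR FROM THE LABELER

The next lemma turns any localized prior into a code whose budget is proportional to its spread. It holds for every $b$, so the labeler need not be centered.

**Lemma 4.** *Let $\rho$ be a probability measure. Let $v$ and $\ell$ be bounded functions on its space, with $v\in H$ and $\ell\ge\|v\|^2$, and put $V=\int\ell\,d\rho$. For $k>0$ and $0<s_0<s_1\le1$, there is a code $\nu$ of budget at most $\frac32kV$ such that, for all $b\in H$,*
$$
\log\frac{\int e^{k\langle b,v\rangle-s_1k\|v\|^2/2}\,d\rho}{\int e^{k\langle b,v\rangle-3k\ell/2}\,d\rho}
\ \le\ \log Z_\nu\Big(\frac k{s_0},b\Big)+\Big(3+\frac{s_0s_1}{2(s_1-s_0)}\Big)kV .
$$

See Appendix B for the proofs of this section.

## 5 RISK BOUNDS FOR TASK RETRIEVAL

Throughout this section, $\varepsilon\in(0,1/4]$ and

$$
t_-=\frac{k}{1+2\varepsilon},\qquad t_+=\frac{k}{(1-2\varepsilon)\gamma}.
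$$

Both are close to $k$ when $\varepsilon$, $\beta$ and $\tau$ are small.

### 5.1 UPPER BOUND

**Theorem 5.** *Under Assumptions 1 and 2, let $k\ge1$ and put*
$$
a=\frac{\varepsilon\gamma k}{2+L^2},\qquad m=\lfloor a/2\rfloor,\qquad C_0=\frac{3(2+L^2)}{\varepsilon^2\gamma^2}.
$$
*For every prior, clean task and labeler,*
$$
\mathcal R_f(k)\le C_0\Big[\mathcal C_f(a)+\mathcal A\big(t_+,\,k\,\mathcal C_f(a)\big)\Big]. \tag{1}
$$
*On average over the prior,*
$$
\mathcal R(k)\le 4C_0\Big[\mathcal B(m)+\mathcal A\big(t_+,\,k\,\mathcal B(m)\big)\Big]. \tag{2}
$$

See Appendix C for the proof. The bound contains two mechanisms that protect retrieval.

**Incompressible errors.** If $t_+\le k^*$, the second term vanishes. Up to constants, biased demonstrations are then as useful as ordinary ones from the clean task. The risk can be arbitrarily smaller than the labeler's own error.

**A concentrated prior.** A fixed error $b\ne0$ costs nothing to describe, so $k^*=0$. A small budget still delays its absorption. By Lemma 2(d),

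$$
\mathcal R_f(k)\le3C_0\,\mathcal C_f(a)\,e^{t_+\|b\|^2/2}.
$$

For example, suppose a component of weight $\pi$ has mean squared distance at most $\delta$ from $f$, and all other tasks are at distance at least $\Delta>\sqrt\delta$. The normalizer of $\rho_a$ is at least $\pi e^{-a\delta/2}$, and tilting reduces the component's mean squared distance. Hence

$$
\mathcal C_f(a)\le\delta+L^2\pi^{-1}e^{-a(\Delta^2-\delta)/2}.
$$

For small $\|b\|$, this gives a U-shaped bound for mixtures of arbitrary nonlinear components. Its exponential rise is faster than the quadratic rise known for Gaussian components. Corollary 8 shows that the earlier failure it permits does occur for some priors.

### 5.2 LOWER BOUND

No lower bound can hold for every prior, since a point mass at $f$ has zero risk. However, every prior is close to one that attains (1). In the rest of this section, inputs carry an extra feature that is uniform on $[0,1]$, independent of $x$, and ignored by the labeler.

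**Theorem 6.** *Take any prior $\Pi$, clean task $f$ and labeler satisfying Assumptions 1 and 2, none of which uses the extra feature. Let $\delta\in(0,1/2]$. There is a prior $\Pi'$, with values in an interval of length $2L+3$ containing $J$, that has the following properties.*

*(a) One can couple $g\sim\Pi$ and $g'\sim\Pi'$ so that $\|g'-g\|\le\sqrt\varepsilon\,\|g-f\|$ with probability at least $1-\delta$.*

*(b) Its local spread satisfies $\mathcal C'_f(a)\le6\big[\mathcal C_f(\varepsilon a/2)+\delta\big]$ for all $a>0$.*

*(c) For all $k\ge1$ simultaneously, its retrieval risk satisfies*
$$
\mathcal R'_f(k)\ge\frac{\varepsilon^2}{384}\left\{\Big[\mathcal C_f\Big(\frac{8k}\varepsilon\Big)-\frac{\log(1/\delta)}k\Big]_++\mathcal A(t_-,k\delta)-\frac{27\log(4k)}k\right\}.
$$

See Appendix D for the proof. Combining the two theorems with Lemma 2(a) gives, for all $k\le1/\delta$,

$$
c\big[\mathcal C_f(Ck)+\mathcal A(t_-,1)\big]-\frac{C\log(1/\delta)}k
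\ \le\ \mathcal R'_f(k)\ \le\ 
C\big[\mathcal C_f(ck)+\mathcal A(t_+,1)+\delta\big],
$$

where $c,C>0$ depend only on $\varepsilon,\gamma,L$. Both arms of the U therefore appear in the actual risk of a single predictor.

We can also determine what the pretraining loss alone guarantees. Fix the labeler, and take $m$ and $C_0$ from Theorem 5 with $L=4$. Let $\mathcal R^\star(k,\delta)$ be the supremum of $\mathcal R(k)$ over priors with values in $[-2,2]$ and $\mathcal B(m)\le\delta$.

**Corollary 7.** *For every labeler, $k\ge1$ and $\delta\in(0,1/2]$,*
$$
\max\left\{\frac\delta2,\ \frac{\varepsilon^2}{768}\Big[\mathcal A(t_-,k\delta)-\frac{27\log(4k)}k\Big]\right\}
\le\mathcal R^\star(k,\delta)\le4C_0\big[\delta+\mathcal A(t_+,k\delta)\big].
$$

### 5.3 CRITICAL PROMPT LENGTHS

**Corollary 8.** *Fix $\beta>0$ and $\tau$, and consider either of the following limits.*

*(a) The labeler is that of Example 3 with $N\to\infty$ equal regions, $\delta\to0$ and $\log(1/\delta)=o(N)$. Put $k_0=N/\beta^2$.*

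*(b) The error $b\ne0$ is fixed and $\delta\to0$. Put $k_0=2\log(1/\delta)/\|b\|^2$.*

*Suppose $k/k_0\to\kappa\in(0,\infty)$. For every sufficiently small fixed $\varepsilon$,*
$$
\mathcal R^\star(k,\delta)\to0\ \text{ if }\kappa<\gamma,\qquad\quad
\liminf\mathcal R^\star(k,\delta)>0\ \text{ if }\kappa>1 .
$$

See Appendix E for both corollaries. Below $\gamma k_0$, every prior with small pretraining loss retrieves the clean task, and hence does not learn the labeler's version. Above $k_0$, some such prior fails to retrieve. The two thresholds coincide as $\beta,\tau\to0$.

## 6 TASK-DEPENDENT INPUTS AND POOLED LABELERS

In Anonymous (2023), the inputs also carry information about the task. We now allow this and drop Assumption 2(c).

**Assumption 3.**
*(a) A task is a pair $(P,f)$ drawn from an arbitrary prior, with $f$ valued in $J$. Pretraining follows Assumption 1(b) with this $P$.*
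*(b) At test time, a task is drawn from the prior and $n=k+1$ inputs are drawn i.i.d. from its $P$. The labels are $y_i=f(x_i)+\xi_i$, where $|\xi_i|\le\beta$ and the pairs $(x_i,\xi_i)_{i\le n}$ are exchangeable given the task. The last label is withheld.*

The Bayes-optimal predictor now conditions on all inputs, including the query. Let $\mathcal B$ and $\mathcal R$ be its mean squared errors for the value of $f$ at the query, on ordinary and test prompts respectively.

Define $\bar{\mathcal A}$ as in Sec. 4.2 for the error vector $\xi\in\mathbb R^n$, with $\|u\|^2=\frac1n\sum_iu_i^2$. The code may now depend on the task and the inputs, and its budget is constrained in expectation.

**Theorem 9.** *Under Assumption 3, let $m\ge0$ be an integer and $\varepsilon>0$, with $s:=1-\frac{m+1}n-3\varepsilon>0$. Then*
$$
\mathcal R(k)\le e^{(L+\beta)^2/2}\left[\frac6{\varepsilon^3}\,\mathcal B(m)+\frac3{\varepsilon^2s}\,\bar{\mathcal A}\Big(\frac ns,\ n\mathcal B(m)\Big)\right].
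$$

**Corollary 10.** *Shuffle the $n$ positions uniformly and split them into groups of size at most $q$. Give each group an independent labeler with $|b|\le\beta$ and $\mathbb E\,b(x)=0$ for all $x$. If $\beta>0$ and $m+1\le(1-q\beta^2-3\varepsilon)n$, then for every prior*
$$
\mathcal R(k)\le6\varepsilon^{-3}e^{(L+\beta)^2/2}\,\mathcal B(m).
$$

See Appendix F. Changing labelers before any of them supplies $1/\beta^2$ examples thus removes the rising term, however long the prompt is.

## 7 CONCLUSION

Retrieval risk is controlled by the local spread of the prior and by the part of the labeler's error that can be described at the rate the prompt allows. Both terms are attained near every prior. Beyond the error already present in pretraining, a Bayes-optimal predictor can be misled only by compressible errors.

The results have four limitations. (i) They concern the exact Bayes-optimal predictor under squared loss, and we report no Transformer experiments. (ii) Tasks are bounded, so Gaussian linear models are covered only after truncation. (iii) The lower bound needs a perturbation and one extra input feature, and a particular prior may do much better. (iv) For task-dependent inputs we prove only the upper bound, with a constant exponential in $(L+\beta)^2$.

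## A PROOF TOOLS

### A.1 VARIATIONAL BOUNDS

For a probability measure $\rho$ and a function $Y$ bounded above, the Gibbs variational formula is

$$
\log\int e^Yd\rho=\sup_Q\Big\{\int Y\,dQ-\mathrm{KL}(Q\|\rho)\Big\}. \tag{3}
$$

If $Y$ is random and $\mathbb E\sup|Y|<\infty$, then (3) and Jensen's inequality give

$$
\log\int e^{\mathbb EY}d\rho\ \le\ \mathbb E\log\int e^Yd\rho\ \le\ \log\int\mathbb Ee^Yd\rho. \tag{4}
$$

For bounded $\ell\ge0$, let $F(a)=-\log\int e^{-a\ell/2}d\Pi$. Let $\mathcal C(a)$ be the mean of $\ell$ under the probability measure proportional to $e^{-a\ell/2}\Pi$. Then $F$ is concave with derivative $\mathcal C/2$. For $a_1<a_2$ this gives

$$
\tfrac{a_2-a_1}2\,\mathcal C(a_2)\ \le\ F(a_2)-F(a_1)\ \le\ \tfrac{a_2-a_1}2\,\mathcal C(a_1). \tag{5}
$$

### A.2 THE EFFECT OF ONE DEMONSTRATION

For real $u$, define $\phi(u)=e^{-(1-\tau^2)u^2/2}\sinh(\beta u)/\beta$. If $\beta=0$, read $\sinh(\beta u)/\beta$ as $u$.

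**Lemma 11.** *For all real $u$ and $|c|\le\beta$:*

*(i) $\mathbb E_\zeta\, e^{(c+\zeta)u-u^2/2}\le e^{-\gamma u^2/2}+c\,\phi(u)$;*

*(ii) $|u-\phi(u)|\le u^2$;*

*(iii) $1-e^{-\gamma u^2/2}\ge\max\{\gamma\phi(u)^2/2,\ \gamma u^2/(2+u^2)\}$.*

*Proof.* Convexity in $c$ gives $e^{cu}\le\cosh(\beta u)+c\sinh(\beta u)/\beta$. Combine this with the moment bound on $\zeta$ and $\cosh z\le e^{z^2/2}$ to get (i).

Since $1\le\sinh(z)/z\le e^{z^2/2}$, for $u\neq0$ we have
$$
e^{-u^2/2}\le\phi(u)/u\le e^{-\gamma u^2/2}.
$$
Thus $|u-\phi(u)|\le|u|\min\{1,u^2/2\}\le u^2$, which is (ii).

For (iii), put $z=\gamma u^2/2$. Then $1-e^{-z}\ge z/(1+z)\ge\gamma u^2/(2+u^2)$. Also $z/(1+z)\ge ze^{-2z}\ge\gamma\phi(u)^2/2$. ∎

## B PROOFS FOR THE POSTERIOR ANALYSIS

### B.1 PROOF OF LEMMA 1

We prove a general form that is used again in Appendix F. Take $\ell$, $F$ and $\mathcal C$ as in A.1. Let $\Lambda$ be a random function such that $\sup|\Lambda|$ has all exponential moments and

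$$
\mathbb Ee^{\Lambda(g)}=1,\qquad\mathbb E\Lambda(g)=-m\ell(g)/2\qquad\text{for every }g .
$$

Put $W=\int e^\Lambda d\Pi$ and $\Pi_\Lambda=e^\Lambda\Pi/W$. We claim that, for $a>m$,

$$
\mathcal C(a)\le\frac a{a-m}\,\mathbb E\int\ell\,d\Pi_\Lambda. \tag{6}
$$

The averaged posterior $Q=\mathbb E\,\Pi_\Lambda$ has density $q=\mathbb E[e^\Lambda/W]$ with respect to $\Pi$. By Jensen's inequality,

$$
\mathrm{KL}(Q\|\Pi)+\mathbb E\log W
=\mathbb E\int\log(qW)\,d\Pi_\Lambda
\le\log\mathbb E\int qe^\Lambda d\Pi=0 .
$$

By (4), $\mathbb E\log W\ge-F(m)$. Hence $\mathrm{KL}(Q\|\Pi)\le F(m)$, and (3) gives
$$
F(a)\le\frac a2\int\ell\,dQ+F(m).
$$
The left inequality in (5) now proves (6).

For Lemma 1, take $u=g-f$, $\ell=\|u\|^2$ and $\Lambda=\sum_{i\le m}[z_iu(x_i)-u(x_i)^2/2]$, so that $\Pi_\Lambda=\Pi_m$. When $f\sim\Pi$, the task $f$ and a posterior draw $g$ are i.i.d. given the prompt. Therefore $\mathbb E\|g-f\|^2=2\mathcal B(m)$. ∎

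### B.2 PROOF OF LEMMA 2

Write $\nu_0$ for the point mass at $0$.

(a) We have $Z_{\nu_0}=1$ and $Z_\nu\le e^{t\|b\|^2/2}$, which gives the range of $\mathcal A$. The map $t\mapsto\log Z_\nu(t,b)$ is convex and vanishes at zero, so its ratio to $t$ is nondecreasing. Monotonicity in $p$ is immediate.

Both $Z_\nu$ and the budget are linear in $\nu$, so $\mathcal A$ is concave in $p$. With $\mathcal A(t,0)=0$, this gives the first inequality. For the second, replace $\nu$ by $\nu/K+(1-1/K)\nu_0$.

(b) Apply (3) for each $b$. Then $\mathbb E\log Z_\nu$ is the supremum, over conditional laws of $U$ given $b$, of
$$
\tfrac t2\big(\mathbb E\|b\|^2-\mathbb E\|b-U\|^2\big)-\mathbb E\,\mathrm{KL}(P_{U|b}\|\nu).
$$
The minimum of the last expectation over $\nu$ is $I(b;U)$, which proves the formula. Finite quantizers show that $D(R)\to0$ as $R\to\infty$. This gives the limit for $p=1$, and (a) extends it to all $p>0$.

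(c) The condition $t\le k^*$ says that $X_u:=e^{t\langle b,u\rangle-t\|u\|^2/2}$ has mean at most one for every $u$. In that case $\mathbb E\log Z_\nu\le0$ by Jensen's inequality. Otherwise some $X_u$ has mean above one. The function $q\mapsto\mathbb E\log(1-q+qX_u)$ then has positive derivative at zero, so $\mathcal A(t,p)>0$.

(d) The best code puts mass $\min\{p,1\}$ on $b$ and the rest on zero. ∎

### B.3 DERIVATION FOR EXAMPLE 3

Let $\eta_j$ be the sign on region $j$. For any $U$, put $c_j^2=\mathbb E\big[(\mathbb E[\eta_j\mid U])^2\big]\le1$. Then
$$
\mathbb E\|b\|^2-\mathbb E\|b-U\|^2\le\sum_j\lambda_jc_j^2 .
$$
Independence and Pinsker's inequality give $I(b;U)\ge\sum_jI(\eta_j;U)\ge\sum_jc_j^2/2$. Lemma 2(b) yields the upper bound.

For the lower bound, set $c_j^2=(1-1/(t\lambda_j))_+$. Flip each $\eta_j$ independently to get a sign $\eta'_j$ with correlation $c_j$, and let $U=\beta c_j\eta'_j$ on region $j$. This region reduces the distortion by $\lambda_jc_j^2$. Its information cost is
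$$
\sum_{i\ge1}\frac{c_j^{2i}}{2i(2i-1)}\le\frac{c_j^2}2+\frac{c_j^4}4 .
$$
Its net contribution in Lemma 2(b) is therefore at least $\lambda_jc_j^4-c_j^4/(2t)\ge\lambda_jc_j^4/2$. ∎

### B.4 PROOF OF LEMMA 4

Let $Z_1$ and $Z_0$ be the numerator and denominator. Define
$$
\omega=1-e^{-k(3\ell-s_1\|v\|^2)/2}\in[0,\tfrac32k\ell],\qquad p=\int\omega\,d\rho\le\tfrac32kV .
$$
Then
$$
Z_1=Z_0+\int\omega\,e^{k\langle b,v\rangle-s_1k\|v\|^2/2}\,d\rho .
$$
If $p=0$, take $\nu=\nu_0$.

Otherwise let $\bar v=\int v\,d\rho$, so that $\|\bar v\|^2\le V$. Jensen's and Young's inequalities give
$$
Z_0\ge e^{k\langle b,\bar v\rangle-3kV/2},\qquad 
s_1\|v\|^2\ge s_0\|v-\bar v\|^2-\frac{s_0s_1}{s_1-s_0}\|\bar v\|^2 .
$$
Let $\mu$ be the law of $s_0(v-\bar v)$ under $\omega\rho/p$, and put $c=\frac32+\frac{s_0s_1}{2(s_1-s_0)}$. The last two displays imply
$$
\frac{Z_1}{Z_0}\le1+e^{ckV}p\,Z_\mu(k/s_0,b)\le e^{ckV}(1+p)\,Z_\nu(k/s_0,b),
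\qquad \nu=\frac{\nu_0+p\mu}{1+p}.
$$
The code $\nu$ does not depend on $b$ and has budget at most $p$. Take logarithms and use $\log(1+p)\le\frac32kV$. ∎

## C PROOF OF THEOREM 5

Write $u=g-f$, $\ell=\|u\|^2$, $v=\phi\circ u$, $\rho=\rho_a$ and $V=\mathcal C_f(a)$. Then $|u|\le L$ and $\|v\|^2\le\ell$. The log-likelihood ratio of $g$ against $f$ is

$$
\Lambda=\sum_{i=1}^k\Big[(b(x_i)+\zeta_i)u(x_i)-\tfrac12u(x_i)^2\Big],
$$

and $\Pi_k\propto e^{\Lambda+a\ell/2}\rho$. Two applications of Jensen's inequality give

$$
\frac a2\|\hat f_k-f\|^2\le\log\int e^{a\ell/2}d\Pi_k
=\log\int e^{\Lambda+a\ell}d\rho-\log\int e^{\Lambda+a\ell/2}d\rho. \tag{7}
$$

We take expectations given $b$. Set $s_1=(1-\varepsilon)\gamma$ and $s_0=(1-2\varepsilon)\gamma$.

**First term.** Average the two bounds in Lemma 11(iii) with weights $1-\varepsilon$ and $\varepsilon$. Together with Lemma 11(i) and independence, this gives
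$$
\mathbb E[e^\Lambda\mid b]\le\exp\big(k\langle b,v\rangle-s_1k\|v\|^2/2-a\ell\big).
$$
By (4), the first logarithm on the right of (7) has conditional mean at most
$$
\log\int e^{k\langle b,v\rangle-s_1k\|v\|^2/2}d\rho .
$$

**Second term.** The moment bound forces $\mathbb E\zeta_i=0$. By Lemma 11(ii) and $|b|\le1$,
$$
\mathbb E[\Lambda\mid b]=k\langle b,u\rangle-k\ell/2\ge k\langle b,v\rangle-3k\ell/2 .
$$
By (4), the second logarithm has conditional mean at least
$$
\log\int e^{k\langle b,v\rangle-3k\ell/2}d\rho .
$$

**Combining the terms.** Apply Lemma 4 and average over $b$. Here $k/s_0=t_+\le2k/\gamma$, and the coefficient of $kV$ is at most $3+\frac1{2\varepsilon}\le\frac5{4\varepsilon}$. Therefore
$$
\frac a2\,\mathcal R_f(k)\le\frac k\gamma\,\mathcal A\big(t_+,\tfrac32kV\big)+\frac{5k}{4\varepsilon}V .
$$
Substituting $a$ and using Lemma 2(a),
$$
\mathcal R_f(k)\le\frac{2+L^2}{\varepsilon\gamma}\Big[\frac3\gamma\,\mathcal A(t_+,kV)+\frac5{2\varepsilon}V\Big].
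$$
This implies (1).

Since $m\le a/2$, Lemma 1 gives $\mathbb E_fV\le4\mathcal B(m)$. Average (1) over $f$ and use the concavity of $\mathcal A$ in $p$ to obtain (2). ∎

## D PROOF OF THEOREM 6

The extra feature does not change $\mathcal A$, because projecting a codeword onto functions of $x$ fixes zero and does not increase its distance to $b$. Let $\chi$ be a uniform sign determined by the extra feature, and put $\theta=1+2\varepsilon$.

### D.1 CONSTRUCTION

For each $k\ge1$, choose a code $\nu_k$ on functions of $x$, of budget at most $\delta$, such that
$$
\mathbb E\log Z_{\nu_k}(k/\theta,b)\ge\frac k{2\theta}\,\mathcal A(k/\theta,\delta)-1 .
$$
Clipping codewords to $[-\beta,\beta]$ also fixes zero and does not increase their distance to $b$. We may therefore assume they are bounded by $\beta$. The code
$$
\nu=\sum_{k\ge1}\frac{\nu_k}{k(k+1)}
$$
has budget at most $\delta$.

Draw $g\sim\Pi$ and $u\sim\nu$ independently, and set
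$$
w=g-f,\qquad v=u/\theta,\qquad r=\big(\|w\|^2+\|v\|^2\big)^{1/2},\qquad h=w+v+\sqrt\varepsilon\,r\chi .
$$
Let $\Pi'$ be the law of $g'=f+h$. The term $v$ lets the posterior explain the labeler's error. The term in $\chi$ prevents errors from cancelling in the posterior mean.

Since $|g'-g|\le1+(L+1)/2$, the range is as claimed. Part (a) holds on the event $u=0$.

### D.2 LOCAL SPREAD

The sign $\chi$ is orthogonal to functions of $x$. Hence
$$
\varepsilon r^2\le\|h\|^2=\|w+v\|^2+\varepsilon r^2\le3r^2 .
$$
Let $F_h$ and $F_r$ be the functions of A.1 for $\|h\|^2$ and $r^2$ under $\Pi\otimes\nu$. Tilting by $e^{-ar^2/2}$ preserves independence, so the tilted mean of $r^2$ is at most $\mathcal C_f(a)+\delta$. By (5),
$$
\frac a4\,\mathcal C'_f(a)\le F_h(a)-F_h(a/2)\le F_r(3a)-F_r(\varepsilon a/2)\le\frac{3a}2\big[\mathcal C_f(\varepsilon a/2)+\delta\big].
$$
This proves (b).

### D.3 RETRIEVAL RISK

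Fix $k$. In this subsection put $t=t_-=k/\theta$, $a=2k/\varepsilon$ and $\ell=\|w\|^2$. Young's inequality and $1+\varepsilon+1/\varepsilon\le2/\varepsilon$ give

$$
k\|h\|^2\le k\theta\|v\|^2+a\ell=t\|u\|^2+a\ell . \tag{8}
$$

Also $k\langle b,h\rangle=t\langle b,u\rangle+k\langle b,w\rangle$. Let $\Lambda$ be the log-likelihood ratio of $f+h$ against $f$.

**Step 1: reduction to two integrals.** Let $\bar r$ be the posterior mean of $r$. Projection on $\chi$ gives $\|\hat f_k-f\|^2\ge\varepsilon\bar r^2$. By Markov's inequality, $r\le2\bar r$ has posterior probability at least $1/2$. The posterior mean of $e^{-4ar^2}$ is thus at least $\frac12e^{-16a\bar r^2}$. It follows that

$$
\frac{16a}\varepsilon\,\mathcal R'_f(k)+\log2\ \ge\ \mathbb E\log\int e^\Lambda d\Pi'-\mathbb E\log\int e^{\Lambda-4ar^2}d\Pi' . \tag{9}
$$

**Step 2: factorization.** By (4) and (8), the first logarithm has mean, given $b$, at least
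$$
\log Z_\nu(t,b)+\log\int e^{k\langle b,w\rangle-a\ell/2}d\Pi .
$$

For the second, Lemma 11(i) and (ii) give
$$
\mathbb E[e^\Lambda\mid b]\le\exp\big(k\langle b,h\rangle+k\|h\|^2\big).
$$
Moreover, $4ar^2\ge4a\ell+2t\|u\|^2$. Let $\tilde\nu$ be the law of $2u$, which has budget at most $\delta$. By (4) and (8), the second logarithm has conditional mean at most
$$
\log Z_{\tilde\nu}(t/2,b)+\log\int e^{k\langle b,w\rangle-3a\ell}d\Pi .
$$

The choice of $\nu$ and the monotonicity of $\mathcal A$ give
$$
\mathbb E\log Z_\nu(t,b)\ge\tfrac t2\mathcal A(t,\delta)-1-\log\big(k(k+1)\big),\qquad
\mathbb E\log Z_{\tilde\nu}(t/2,b)\le\tfrac t4\mathcal A(t,\delta).
$$
Since $1+\log(2k(k+1))\le2\log(4k)$, inequality (9) becomes

$$
\frac{32k}{\varepsilon^2}\,\mathcal R'_f(k)\ge\frac t4\,\mathcal A(t,\delta)-2\log(4k)+\mathbb E\,T(b), \tag{10}
$$

where
$$
T(b)=\log\frac{\int e^{k\langle b,w\rangle-a\ell/2}d\Pi}{\int e^{k\langle b,w\rangle-3a\ell}d\Pi}\ \ge0 .
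$$

**Step 3: the contribution of the original prior.** Let $\rho=\rho_{4a}$, $V=\mathcal C_f(4a)$ and $\bar w=\int w\,d\rho$. Then
$$
T(b)=\log\int e^{k\langle b,w\rangle+3a\ell/2}d\rho-\log\int e^{k\langle b,w\rangle-a\ell}d\rho .
$$
By Jensen's inequality, the first term is at least $k\langle b,\bar w\rangle+\frac32aV$.

Let $\mu$ be the law of $(a/k)(w-\bar w)$ under $\rho$. Since $\ell\ge\frac12\|w-\bar w\|^2-V$, the second term is at most
$$
k\langle b,\bar w\rangle+aV+\log Z_\mu(k^2/a,b).
$$
Now $k^2/a\le t/4$, so Lemma 2(a) gives
$$
\mathbb E\log Z_\mu(k^2/a,b)\le\tfrac t8\mathcal A(t,1)\le\tfrac t8\mathcal A(t,\delta)+\tfrac14\log(1/\delta).
$$
Using also $T\ge0$ and $a/2\ge4k$, we obtain

$$
\mathbb E\,T(b)\ge\big[4kV-\tfrac14\log(1/\delta)\big]_+-\tfrac t8\mathcal A(t,\delta). \tag{11}
$$

**Step 4: conclusion.** Substitute (11) into (10). By Lemma 2(a) and $t\ge2k/3$,
$$
\tfrac t8\mathcal A(t,\delta)\ge\tfrac k{12}\mathcal A(t,k\delta)-\tfrac14\log k .
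$$
Multiplying by $12/k$ gives
$$
\frac{384}{\varepsilon^2}\,\mathcal R'_f(k)\ge\mathcal A(t,k\delta)+48\Big[V-\frac{\log(1/\delta)}{16k}\Big]_+-\frac{27\log(4k)}k .
$$
Since $V=\mathcal C_f(8k/\varepsilon)$, this implies (c). ∎

## E PROOFS OF COROLLARIES 7 AND 8

**Corollary 7.** The upper bound is (2).

For the lower bound, first apply the construction of Appendix D with $f=0$ and $\Pi$ the point mass at zero. Its tasks take values in $[-2,2]$ and have norm at most one. The zero task has mass at least $1-\delta\ge1/2$. Predicting zero shows that $\mathcal B(m)\le\delta$, and Theorem 6(c) gives the second entry of the maximum.

For the first entry, split the extra feature into $2k$ equally likely cells. Let the task take independent uniform values $\pm\sqrt\delta$ on them. Again $\mathcal B(m)\le\delta$. With probability at least $1/2$, the query's cell contains no demonstration. Every predictor then has conditional risk at least $\delta$. ∎

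**Corollary 8.** If $\kappa<\gamma$, choose $\varepsilon$ so that $\lim t_+/k_0<1$. In case (a), Example 3 shows that $\mathcal A(t_+,k\delta)$ is eventually zero. In case (b), Lemma 2(d) gives $\mathcal A(t_+,k\delta)\le2\delta^{1-t_+/k_0}\to0$.

If $\kappa>1$, choose $\varepsilon$ so that $\kappa':=\lim t_-/k_0>1$. By Lemma 2(a),
$$
\mathcal A(t_-,k\delta)\ge\mathcal A(t_-,1)-\frac2{t_-}\log(1/\delta).
$$
The lower limit of the right side is at least $\frac12\beta^2(1-1/\kappa')^2$ in case (a), and at least $\|b\|^2(1-1/\kappa')$ in case (b). Since $k\to\infty$, Corollary 7 gives both conclusions. ∎

## F PROOFS FOR TASK-DEPENDENT INPUTS

**Theorem 9.** Let $X=(x_1,\dots,x_n)$. Let $\Pi^X$ be the conditional law of $f$ given $X$, chosen symmetric in the inputs. Write $\Pi_k$ and $\Pi_n$ for its posteriors after $k$ and $n$ labels. Put $u=(g(x_i)-f(x_i))_{i\le n}$ and $\ell=\|u\|^2$.

The likelihood factor $e^{-(y_n-g(x_n))^2/2}$ lies between $e^{-(L+\beta)^2/2}$ and $1$. Hence $d\Pi_k/d\Pi_n\le e^{(L+\beta)^2/2}$. Jensen's inequality and exchangeability give

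$$
\mathcal R(k)\le e^{(L+\beta)^2/2}\,\mathbb E\int u_n^2\,d\Pi_n=e^{(L+\beta)^2/2}\,\mathbb E\int\ell\,d\Pi_n . \tag{12}
$$

Set $a=m+1+\varepsilon n\le n$, $\rho\propto e^{-a\ell/2}\Pi^X$ and $V=\int\ell\,d\rho$. To bound $V$, reveal fresh ordinary labels on a uniformly random set of $m+1$ positions. Given the task and $X$, their log-likelihood ratio $\Lambda$ satisfies $\mathbb Ee^\Lambda=1$ and $\mathbb E\Lambda=-(m+1)\ell/2$. By (6),
$$
\mathbb EV\le\frac1\varepsilon\,\mathbb E\int\ell\,d\Pi^X_\Lambda
=\frac2{\varepsilon n}\sum_{i=1}^n\mathbb E\operatorname{Var}\big(f(x_i)\mid X,\text{revealed labels}\big)
\le\frac2\varepsilon\,\mathcal B(m).
$$
The last step holds because, for each $i$, the conditioning includes $x_i$ and at least $m$ labeled examples at other positions.

Next, $\Pi_n\propto\exp\big(n\langle\xi,u\rangle-(s+2\varepsilon)n\ell/2\big)\rho$. Use Jensen's inequality, decrease the denominator, and apply Lemma 4 with $v=u$, $s_1=s+\varepsilon$ and $s_0=s$. As $\varepsilon<1/3$, we get
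$$
\frac{\varepsilon n}2\int\ell\,d\Pi_n
\le\log\frac{\int e^{n\langle\xi,u\rangle-(s+\varepsilon)n\ell/2}d\rho}{\int e^{n\langle\xi,u\rangle-3n\ell/2}d\rho}
\le\log Z_\nu(n/s,\xi)+\frac{3n}{2\varepsilon}V .
$$
The code $\nu$ depends only on the task and $X$, and its expected budget is at most $3n\mathcal B(m)/\varepsilon$. As in Lemma 2(a), $\bar{\mathcal A}$ is concave in the budget. Taking expectations gives
$$
\mathbb E\int\ell\,d\Pi_n\le\frac3{\varepsilon^2s}\,\bar{\mathcal A}\big(n/s,\,n\mathcal B(m)\big)+\frac6{\varepsilon^3}\,\mathcal B(m).
$$
Substitution into (12) proves the theorem. ∎

**Corollary 10.** Condition on the task, the inputs and the grouping. For each group $G$, the sum $\sum_{i\in G}\xi_iu_i$ is centered and bounded in absolute value by $\beta\sqrt q\,(\sum_{i\in G}u_i^2)^{1/2}$. Hoeffding's lemma and independence give
$$
\mathbb Ee^{t\langle\xi,u\rangle}\le\exp\big(q\beta^2t^2\|u\|^2/(2n)\big).
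$$
The same bound holds after averaging over the grouping. By Jensen's inequality, $\bar{\mathcal A}(t,p)=0$ for $t\le n/(q\beta^2)$. The hypothesis says that $s\ge q\beta^2$, so the second term of Theorem 9 vanishes. ∎
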